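\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\def\0{\mathbf{0}}
\def\1{\mathbf{1}}
\def\R{\mathbb{R}}
\def\z{\mathbf{z}}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\Stab}{Stab}
\DeclareMathOperator{\Int}{int}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sign}{sign}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lm}[thm]{Lemma}
\newtheorem{pp}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{ft}[thm]{Fact}
\theoremstyle{remark}
\newtheorem{rk}[thm]{Remark}
\theoremstyle{definition}
\newtheorem{df}[thm]{Definition}
\newtheorem{eg}[thm]{Example}

\title{Finite fixed point sets of strongly increasing maps for arbitrary cones, with an application to games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a continuous, strongly increasing map from a convex body into its interior, with finitely many fixed points. The order is given by an arbitrary proper cone, so Tarski's theorem does not apply. We prove that the fixed points form a connected poset with a near-unanimity operation, and so do the stable fixed points. Conversely, every finite connected poset with a near-unanimity operation is the poset of stable fixed points of such a map, defined on the lotteries over a suitable finite poset. For generic smooth increasing maps, with the cone allowed to vary, we determine all possible posets of fixed points. The results apply to games with strong complementarities and finitely many equilibria.
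\end{abstract}

\section{Introduction}
Much of the theory of strategic complementarities rests on Tarski's fixed point theorem \cite{Tar55}. Topkis \cite{Top79} derives extremal equilibria of supermodular games from it, and Zhou \cite{Zho94} shows that the equilibria form a complete lattice. However, many natural orders are not lattice orders. Two examples are stochastic dominance between lotteries with multidimensional outcomes, and the Loewner order on covariance matrices. We determine what replaces the lattice property for such orders, in the case of continuous, strongly increasing maps with finitely many fixed points.

\subsection*{Notation}
A closed convex cone $K$ in a Banach space is \emph{proper} if $K\cap(-K)=\{0\}$ and $\Int K\neq\emptyset$. We write $x\le y$ if $y-x\in K$, $x<y$ if moreover $x\ne y$, and $x\ll y$ if $y-x\in\Int K$. A \emph{convex body} is a compact convex set with nonempty interior in a finite-dimensional space, always ordered by a proper cone. A map $f$ is \emph{increasing} if $x\le y$ implies $f(x)\le f(y)$, and \emph{strongly increasing} if $x<y$ implies $f(x)\ll f(y)$. Its set of fixed points is $\Fix(f)$. A fixed point $z$ is \emph{stable} if $f^n(x)\to z$ for all $x$ near $z$, and \emph{unstable} otherwise. The stable fixed points form the poset $\Stab(f)$.

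A poset is \emph{connected} if it is nonempty and its comparability graph is connected. For a finite connected poset $P$, let $\Delta(P)$ be the simplex of lotteries on $P$. We identify $p\in P$ with the point mass at $p$. In its affine hull, $\Delta(P)$ is a convex body, ordered by the cone generated by the vectors $q-p$ with $p<q$. This order is \emph{stochastic dominance}: one has $x\le y$ if and only if $x$ and $y$ are the laws of random elements $Z\le Z'$ of $P$ \cite{KKO77}. The M\"obius function of a finite poset $Q$ is defined by $\mu_Q(a,a)=1$ and $\sum_{a\le c\le b}\mu_Q(a,c)=0$ for $a<b$.

\subsection*{Fixed points on lattices and on chain-complete posets}
Two classical theorems describe the order on a set of fixed points.

\begin{ft}[{\cite[Thm.~1]{Tar55}}]\label{ft:Tarski}
The fixed points of an increasing self-map of a nonempty complete lattice form a nonempty complete lattice.
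\end{ft}

Call a poset \emph{chain-complete} if it has a least element and each of its nonempty chains has a supremum. Every convex body with a least element is chain-complete.

\begin{ft}[{\cite[Thm.~9]{Mar76}}]\label{ft:Markowsky}
The fixed points of an increasing self-map of a chain-complete poset form a chain-complete poset.
\end{ft}

Our starting point is the work of Yu \cite{Yu24}, which extends both facts to correspondences; the extension of Fact \ref{ft:Markowsky} is \cite[Theorem 6.2]{Yu24}. Che, Kim and Kojima \cite{CKK26} extend the theorems of Tarski and Zhou to complete pseudo lattices, with lotteries as a leading example. In their setting the fixed points again form a complete pseudo lattice.

For a finite set of fixed points, these conclusions concern only the extremal elements. Indeed, a finite poset is chain-complete as soon as it has a least element, and it is a complete pseudo lattice as soon as it also has a greatest one. Nothing more can be said on an abstract poset, since the map may be the identity. In applications the domain is usually convex and the map is often continuous. One may then ask which posets really occur.

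\subsection*{Fixed points for general cones}
The answer involves a notion from universal algebra.

\begin{df}
A \emph{near-unanimity operation} on a poset $Q$ is an increasing map $\nu:Q^k\to Q$, with $k\ge3$, such that $\nu(z_1,\dots,z_k)=z$ whenever at least $k-1$ of the $z_j$ are equal to $z$.
\end{df}

Thus $\nu$ is a monotone voting rule that ignores a lone dissenter. Every lattice has one, namely $(x\wedge y)\vee(y\wedge z)\vee(z\wedge x)$. Such an operation expresses a Helly property: a partial map from a finite poset to $Q$ has an increasing extension provided that its restrictions to at most $k-1$ points do \cite{BP75,Tar86}. Whether a finite poset has a near-unanimity operation is decidable \cite{LZ97}. Among finite posets with least and greatest elements, this is a genuine restriction, and it is strictly weaker than being a lattice (Example \ref{eg:T}).

Our first main result is a counterpart of Fact \ref{ft:Tarski} for arbitrary proper cones.

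\begin{thm}\label{thm:NU}
Let $X$ be a nonempty closed convex subset of a Banach space ordered by a proper cone. Let $f:X\to\Int X$ be continuous and increasing, with relatively compact range. Assume that
\begin{enumerate}[label=\emph{\alph*})]
\item $\Fix(f)$ is finite;
\item\label{it:strong} any fixed points $y<z$ satisfy $y\ll z$, as is the case when $f$ is strongly increasing.
\end{enumerate}
Then $\Fix(f)$ is connected and has a near-unanimity operation.
\end{thm}

No finite-dimensional cone other than a lattice cone allows the stronger conclusion that $\Fix(f)$ is a lattice (Proposition \ref{pp:Davis}). Our second main result shows that near-unanimity is the exact condition, even for generic smooth maps.

\begin{df}\label{df:regular}
Let $X$ be a convex body with cone $K$. A $C^1$ map $f:X\to\Int X$ is \emph{regular} if $Df(x)$ maps $K\setminus\{0\}$ into $\Int K$ for every $x\in X$, and $\det(I-Df(z))\ne0$ for every $z\in\Fix(f)$. The sign of this determinant is the \emph{index} of $z$.
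\end{df}

A regular map is strongly increasing and has finitely many fixed points. Regular maps are open and dense among the increasing $C^1$ self-maps of $X$ (Remark \ref{rk:generic}).

\begin{thm}\label{thm:stable}
For a finite poset $Q$, the following are equivalent.
\begin{enumerate}[label=\emph{\roman*})]
\item\label{it:NU} $Q$ is connected and has a near-unanimity operation.
\item\label{it:cont} $Q\cong\Stab(f)$ for some convex body $X$ and some continuous, strongly increasing map $f:X\to\Int X$ with finitely many fixed points.
\item\label{it:lott} $Q\cong\Stab(f)$ for some finite connected poset $P$ and some regular $C^\infty$ map $f$ on $\Delta(P)$.
\end{enumerate}
If these conditions hold and $Q$ has a least (resp.\ greatest) element, then $P$ can be chosen to have one too.
\end{thm}

For regular maps we can describe the unstable fixed points as well. Let $m$ assign an integer $m(a,b)\ge0$ to each pair $a<b$ in $Q$. Form a set $Q[m]$ by adjoining to $Q$, for each such pair, $m(a,b)$ new elements $z$, and put $z^-=a$ and $z^+=b$ for them. Put $c^-=c^+=c$ for $c\in Q$. Order $Q[m]$ by declaring, for distinct $y$ and $z$, that $y<z$ if and only if $y^+\le z^-$ in $Q$.

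\begin{thm}\label{thm:all}
A poset is isomorphic to $\Fix(f)$ for some regular map $f$ on some convex body if and only if it is isomorphic to a poset $Q[m]$ such that
\begin{enumerate}[label=\emph{\arabic*})]
\item $Q$ is finite, connected and has a near-unanimity operation;
\item $m(a,b)-|\mu_Q(a,b)|$ is even and nonnegative for all $a<b$ in $Q$.
\end{enumerate}
In that case one can take $f$ to be a $C^\infty$ map on some $\Delta(P)$, with $\Stab(f)$ corresponding to $Q$.
\end{thm}

In Theorems \ref{thm:stable} and \ref{thm:all} the cone depends on the poset to be realized. We do not classify the posets that occur for one prescribed cone.

Several ingredients come from earlier work. Lemma \ref{lm:transfer} adapts Bruck's method \cite{Bru73} for fixed point sets of nonexpansive maps. The local picture in Section \ref{sec:stable} is a finite-dimensional form of results of Dancer and Hess \cite{DH91}. The M\"obius function enters through the degree count behind Amann's three solutions theorem \cite{Ama76}. Prescribing a monotone system freely on an unordered hyperplane is an idea of Smale \cite{Sma76}; Enciso \cite{Enc07} does so with only two equilibria off the hyperplane. We also use a theorem of Larose and Z\'adori (Fact \ref{ft:LZ}). Our contributions are the near-unanimity constraint, proved in Section \ref{sec:NU}, and the construction in Sections \ref{sec:family} and \ref{sec:real}, which realizes every admissible poset without creating any additional fixed point. Section \ref{sec:game} contains the application to games.

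\section{Near-unanimity of the set of fixed points}\label{sec:NU}
Convexity allows us to move any finite configuration of points into the set of fixed points.

\begin{lm}\label{lm:transfer}
Let $X$ be a closed convex subset of a Banach space ordered by a proper cone. Let $f:X\to X$ be continuous and increasing, with relatively compact range. Let $H$ be a finite poset and let $g:H\to X$ be increasing. Then there is an increasing map $g':H\to\Fix(f)$ that agrees with $g$ on $g^{-1}(\Fix(f))$.
\end{lm}
\begin{proof}
The increasing maps $H\to X$ that agree with $g$ on $g^{-1}(\Fix(f))$ form a nonempty closed convex subset of $X^H$. Composition with $f$ is a continuous self-map of this set with relatively compact range. By Schauder's theorem it has a fixed point $g'$, and $f\circ g'=g'$ means that $g'$ takes values in $\Fix(f)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:NU}]
Write $Z=\Fix(f)$ and fix $e\gg0$. By Schauder's theorem $Z$ is nonempty. Its convex hull is a compact subset of $\Int X$.

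We prove that $Z$ is connected. Let $y,z\in Z$, and put $x_j=y+\frac jn(z-y)$ for $0\le j\le n$. For small $\varepsilon>0$ and then large $n$, the points $x_j+\varepsilon e$ lie in $X$, and $x_j\le x_j+\varepsilon e\ge x_{j+1}$ for $j<n$. Apply Lemma \ref{lm:transfer} to the inclusion of the set of all $x_j$ and $x_j+\varepsilon e$. It gives a path from $y$ to $z$ in the comparability graph of $Z$.

By Lemma \ref{lm:transfer}, it remains to find $k\ge3$ and an increasing map $g:Z^k\to X$ that sends every tuple with at least $k-1$ entries equal to $z$ to the point $z$. For $\z=(z_1,\dots,z_k)\in Z^k$, set
\begin{align*}
L(\z)&=\{y\in Z: y\le z_j\text{ for all but at most one }j\},\\
U(\z)&=\{y\in Z: y\ge z_j\text{ for all but at most one }j\},
\end{align*}
and $\varphi(\z)=|L(\z)|-|U(\z)|$. As $\z$ increases, $L(\z)$ grows and $U(\z)$ shrinks. Since $k\ge3$, every element of $L(\z)$ is below every element of $U(\z)$. For $z\in Z$, let
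\[W_z=\{\z\in Z^k: z\in L(\z)\cap U(\z)\},\qquad s(z)=\varphi(z,\dots,z).\]
The set $W_z$ contains every tuple with at least $k-1$ entries equal to $z$. If $\z\in W_z$, then at least $k-2$ entries equal $z$, and
\[L(\z)=\{y\in Z:y\le z\},\qquad U(\z)=\{y\in Z:y\ge z\}.\]
So the sets $W_z$ are disjoint, and $\varphi=s(z)$ on $W_z$. The number $s(z)$ does not depend on $k$.

Define
\[h(\z)=\frac1k\sum_{j=1}^k\bigl(z_j-\varepsilon s(z_j)e\bigr)+\varepsilon\varphi(\z)e.\]
By Assumption \ref{it:strong}, the map $z\mapsto z-\varepsilon s(z)e$ is increasing on $Z$ for small $\varepsilon>0$. Then $h$ is increasing. As $|s|$ and $|\varphi|$ are at most $|Z|$, we can fix such an $\varepsilon$ for which $h$ takes values in $X$ for every $k$. On $W_z$ we have $h=z+O(1/k)$. Hence we can fix $k$ such that
\[z-\varepsilon e\le h(\z)\le z+\varepsilon e\qquad(z\in Z,\ \z\in W_z).\]
Let $g=z$ on each $W_z$, and let $g=h$ elsewhere.

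We check that $g$ is increasing. Let $\z\le\z'$. If neither tuple lies in a set $W_z$, then $g(\z)\le g(\z')$ because $h$ is increasing. If $\z\in W_y$ and $\z'\in W_z$, then $y\in L(\z')$, so $y\le z$. Suppose that $\z\in W_z$ and that $\z'$ lies in none of these sets. Then $z\in L(\z')$, hence $z\notin U(\z')$. Thus $\varphi(\z')\ge\varphi(\z)+1$, and
\[g(\z')=h(\z')\ge h(\z)+\varepsilon e\ge z=g(\z).\]
The remaining case is dual.
\end{proof}

Here is a consequence that does not mention operations.

\begin{cor}\label{cor:between}
Under the assumptions of Theorem \ref{thm:NU}, let $A,B\subset\Fix(f)$. The fixed points that lie above every element of $A$ and below every element of $B$ form a poset that is empty or connected.
\end{cor}
\begin{proof}
Let $S$ be this poset, let $y,z\in S$, and let $\nu$ be a near-unanimity operation of arity $k$ on $\Fix(f)$. For $0\le j<k$, put $\nu_j(x)=\nu(z,\dots,z,x,y,\dots,y)$, with $j$ copies of $z$ before $x$. For $a\in A$ one has $\nu_j(x)\ge\nu(a,\dots,a,x,a,\dots,a)=a$, and dually for $B$. So $\nu_j$ is an increasing map $\Fix(f)\to S$, and its image is connected. Finally $\nu_0(y)=y$, $\nu_j(z)=\nu_{j+1}(y)$ and $\nu_{k-1}(z)=z$.
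\end{proof}

\begin{eg}\label{eg:T}
Let $T_n$ be the poset $\0<\{a,a'\}<\{b,b'\}<\{c,c'\}<\dots<\1$, with $n$ levels of two incomparable elements between $\0$ and $\1$. Every $T_n$ is chain-complete and is a complete pseudo lattice, but only $T_1$ is a lattice.
\begin{enumerate}
\item The poset $T_2$ has a near-unanimity operation of arity $5$ \cite{DHR84}. With $L$ and $U$ as above, take $\max L(\z)$ if $\{a,a'\}\not\subset L(\z)$, and $\min U(\z)$ otherwise. By Theorem \ref{thm:stable}, $T_2$ is the poset of stable fixed points of a regular map.

\item The poset $T_3$ has no near-unanimity operation \cite{DHR84,Tar86}. Indeed, the elements between $\{a,a'\}$ and $\{c,c'\}$ form the disconnected set $\{b,b'\}$, which the proof of Corollary \ref{cor:between} rules out. Nevertheless, $T_3$ is the fixed point set of a continuous increasing self-map of $\Delta(T_3)$. Let $*$ be the join for the auxiliary order given by $b'\prec a,a'\prec\0\prec b$ and $b'\prec c,c'\prec\1\prec b$. Each map $p\mapsto p*q$ is increasing for the original order. So the map sending $x$ to the law of $Z*Z'$, for independent $Z,Z'$ with law $x$, is increasing. It squares the mass of any $\prec$-minimal element of $\supp x$, so it fixes exactly the point masses. Thus continuity and monotonicity alone do not imply near-unanimity.

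\item The poset $T_4$ is not the fixed point set of any continuous increasing self-map of a convex body. Otherwise Lemma \ref{lm:transfer}, applied to the midpoints of pairs of fixed points, gives an increasing, commutative and idempotent operation $*$ on $T_4$. Then $b*b'\in\{b,b'\}$ and $c*c'\in\{c,c'\}$; say $b*b'=b$ and $c*c'=c$. The element $b'*c'$ lies above $b,b'$ and below $c,c'$, which is impossible.
\end{enumerate}
\end{eg}

\section{Stable and unstable fixed points}\label{sec:stable}
From now on all spaces are finite-dimensional. The letter $e$ denotes a vector in $\Int K$, and $\ell$ denotes a linear functional that is positive on $K\setminus\{0\}$. There is a constant $C$ such that
\begin{equation}\label{eq:cone}
\|v\|\le C\ell(v)\ \text{ for }v\in K,\qquad -C\|v\|e\le v\le C\|v\|e\ \text{ for all }v.
\end{equation}
In particular, order intervals are compact and bounded monotone sequences converge.

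Let $X$ be a convex body. Let $f:X\to\Int X$ be continuous and strongly increasing, with finitely many fixed points. Say that $z\in\Fix(f)$ \emph{attracts from above} (resp.\ \emph{below}) if $f^n(x)\to z$ for some $x\in X$ with $x\gg z$ (resp.\ $x\ll z$). By monotonicity and \eqref{eq:cone}, a fixed point is stable if and only if it attracts from both sides.

\begin{lm}\label{lm:cover}
If $z\in\Fix(f)$ does not attract from above, then there is a least fixed point $z^+>z$, and $z^+$ attracts from below. Dually, if $z$ does not attract from below, then there is a greatest fixed point $z^-<z$, and $z^-$ attracts from above.
\end{lm}
\begin{proof}
We prove the first statement. For small $\varepsilon>0$, the compact convex set $S=\{x\ge z:\ell(x-z)=\varepsilon\}$ lies in $X$ and below every fixed point greater than $z$. Moreover, $z$ is the only fixed point in $[z,x]$ for each $x\in S$. By Brouwer's theorem, the self-map
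\[x\mapsto z+\varepsilon\,\frac{f(x)-z}{\ell(f(x)-z)}\]
of $S$ has a fixed point $x$. Then $x\gg z$ and $f(x)-z=\lambda(x-z)$ for some $\lambda>0$. If $\lambda\le1$, the orbit of $x$ decreases to a fixed point in $[z,x]$, that is, to $z$. This is excluded, so $f(x)\gg x$. The orbit of $x$ therefore increases to a fixed point $z^+\gg x$. This point attracts from below, and it lies below every fixed point greater than $z$.
\end{proof}

\begin{cor}\label{cor:retract}
The poset $\Stab(f)$ is connected and has a near-unanimity operation.
\end{cor}
\begin{proof}
For $z\in\Fix(f)$, let $r^+(z)$ be the first term of $z,z^+,z^{++},\dots$ that attracts from above. It is the least fixed point $\ge z$ that attracts from above, so $r^+$ is increasing. Define $r^-$ dually, and put $r=r^-\circ r^+$. The point $r(z)$ attracts from below. It equals $r^+(z)$ or has the form $y^-$, so it also attracts from above. Hence $r$ is an increasing retraction of $\Fix(f)$ onto $\Stab(f)$. By Theorem \ref{thm:NU}, $\Fix(f)$ is connected and has a near-unanimity operation $\nu$. So its image $\Stab(f)$ is connected, and $r\circ\nu$ restricts to a near-unanimity operation on it.
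\end{proof}

\begin{pp}\label{pp:index}
Let $f$ be regular and let $Q=\Stab(f)$. For every unstable fixed point $z$, the points $z^-$ and $z^+$ exist and are stable. For $a<b$ in $Q$, let $n_\pm(a,b)$ be the number of unstable fixed points of index $\pm1$ with $(z^-,z^+)=(a,b)$. Then $\Fix(f)\cong Q[n_++n_-]$, and
\begin{equation}\label{eq:mobius}
n_+(a,b)-n_-(a,b)=\mu_Q(a,b)\qquad(a<b).
\end{equation}
\end{pp}
\begin{proof}
Let $z\in\Fix(f)$. By the Perron--Frobenius theorem for cones \cite[Ch.~1]{BP94}, the spectral radius $\rho$ of $Df(z)$ is an eigenvalue with an eigenvector $v_z\gg0$. By regularity $\rho\ne1$. If $\rho<1$, then $z$ is stable. If $\rho>1$, then $f(z+\varepsilon v_z)\gg z+\varepsilon v_z$ and $f(z-\varepsilon v_z)\ll z-\varepsilon v_z$ for all small $\varepsilon>0$, so $z$ attracts from neither side. Thus a fixed point that attracts from one side is stable, and Lemma \ref{lm:cover} gives the first assertion.

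Put $c^\pm=c$ for $c\in Q$. Let $y\ne z$ be fixed points. If $y^+\le z^-$, then $y<z$. If $y<z$, then $y^+\le z$, and since $y^+$ is stable, $y^+\le z^-$. This identifies $\Fix(f)$ with $Q[n_++n_-]$.

Let $a\le b$ in $Q$. For small $\varepsilon>0$, the map $f$ sends the convex body $X\cap[a-\varepsilon v_a,b+\varepsilon v_b]$ into its interior, and the fixed points in this body are those in $[a,b]$. Their indices therefore sum to $1$. Writing $I(c,d)$ for the sum of the indices of the fixed points with $(z^-,z^+)=(c,d)$, we obtain
\[\sum_{a\le c\le d\le b}I(c,d)=1\qquad(a\le b\text{ in }Q).\]
These equations determine $I$ by induction on the size of $[a,b]$, and $\mu_Q$ satisfies them. Hence $I=\mu_Q$.
\end{proof}

\begin{rk}\label{rk:generic}
Regularity is an open condition in the $C^1$ topology. A small perturbation of a regular map has an isomorphic poset of fixed points, because nondegenerate fixed points persist and the relations $\ll$ and $\not\le$ are open. Regularity is also dense. Given an increasing $C^1$ map $g:X\to X$ and $x_0\in\Int X$, consider $(1-\alpha)g(x)+\alpha x_0+\alpha^2\ell(x)e$ for small $\alpha>0$. This map has interior values, and its derivative sends $K\setminus\{0\}$ into $\Int K$. By Sard's theorem, adding a suitable small constant vector makes it regular.
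\end{rk}

\begin{pp}\label{pp:Davis}
Suppose that the order defined by a proper cone $K\subset\R^n$ is not a lattice order. Then every convex body ordered by $K$ carries a regular map whose fixed points do not form a lattice.
\end{pp}
\begin{proof}
Take $a,a'$ without a supremum. Let $b$ minimize $\ell$ among their upper bounds, and let $b'$ be an upper bound with $b\not\le b'$. No point lies above $a,a'$ and below $b,b'$, since such a point would equal $b$. In particular, $a,a'$ are incomparable, and so are $b,b'$. Put $A=\{a-\eta e,a'-\eta e\}$ and $B=\{b+\eta e,b'+\eta e\}$. Set
\[L(x)=\{y\in A:y-\eta e\le x\},\qquad U(x)=\{y\in B:x\le y+\eta e\}.\]
By compactness, for small $\eta>0$ no $x$ has both $L(x)=A$ and $U(x)=B$. Choose a lower bound $u_0$ of $A$ and an upper bound $u_1$ of $B$. Define
\[g(x)=\begin{cases}
u_0,&L(x)=\emptyset,\\
y,&L(x)=\{y\},\text{ or }L(x)=A\text{ and }U(x)=\{y\},\\
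u_1,&L(x)=A\text{ and }U(x)=\emptyset.
\end{cases}\]
This map is increasing on $\R^n$. For small $\eta$, it equals $y$ near each $y\in A\cup B$. After a translation and a positive scaling, its six values lie in the interior of the given body. Mollify $g$, and approximate the result by a regular map $f$ as in Remark \ref{rk:generic}. Then $f$ has a fixed point near each point of $A\cup B$. The lower two are below the upper two, and no point lies between the two pairs.
\end{proof}

\section{A family of maps on lotteries}\label{sec:family}
We now prepare the converse of Corollary \ref{cor:retract}. The first step is to round lotteries to outcomes in a monotone way.

\begin{ft}[Larose--Z\'adori \cite{LZ03}; see also \cite{KS01}]\label{ft:LZ}
Let $P$ be a finite poset with a near-unanimity operation. For every $n\ge1$ there is an increasing map $\sigma:P^n\to P$ such that $\sigma(p,\dots,p)=p$ for all $p$, and $\sigma(p_1,\dots,p_n)$ depends only on the set $\{p_1,\dots,p_n\}$.
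\end{ft}

\begin{lm}\label{lm:Gamma}
Let $P$ be a finite connected poset with a near-unanimity operation $\nu$ of arity $k$. There is an increasing map $\Gamma:\Delta(P)\to P$ such that $\Gamma(x)=p$ whenever $x(p)\ge1-1/k^2$.
\end{lm}
\begin{proof}
Take $\sigma$ from Fact \ref{ft:LZ} with $n=|P|^2$. Let $\Gamma_0(x)$ be the value of $\sigma$ at any tuple whose set of entries is $\supp x$. If $x\le y$, list with repetitions the pairs $p\le q$ in the support of a monotone coupling of $x$ and $y$. This shows that $\Gamma_0(x)\le\Gamma_0(y)$. Also $\Gamma_0(p)=p$ for $p\in P$.

Let $A(x)$ be the law of $\nu(Z_1,\dots,Z_k)$, where the $Z_j$ are independent with law $x$. By coupling, $A$ is increasing. If $x(p)=1-s$ with $s\le1/k^2$, then $A(x)(p)\ge1-\binom k2s^2\ge1-s/2$. So the iterates $A^j(x)$ converge to $p$ in this case. For arbitrary $x$, let $A^\infty(x)$ be the limit of $A^j(x)$ along a fixed nonprincipal ultrafilter. The order is closed, so $A^\infty$ is increasing. Take $\Gamma=\Gamma_0\circ A^\infty$.
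\end{proof}

Smoothing such a rounding map for $Q$ would produce a stable fixed point near each element of $Q$, but it would not tell us where the other fixed points are. We therefore use lotteries over long increasing sequences in $Q$, and a map that stretches a sequence away from a chosen position $t$. A fixed point of this map can only jump near $t$, so it records a single pair $a\le b$. Letting $t$ depend on the state will then place the fixed points belonging to different pairs $a<b$ on different hyperplanes.

Fix a finite connected poset $Q$ with $|Q|\ge2$ and with a near-unanimity operation of arity $k$. Choose a strictly increasing function $w:Q\to\R$ such that the sums $w(a)+w(b)$, for $a\le b$, are distinct. Powers of $3$ along a linear extension will do. List the pairs $a<b$ as $(a_1,b_1),\dots,(a_r,b_r)$ in the order of these sums. For $0<\theta\le1/(4r)$, put $t_i=\frac12+i\theta$ for $0\le i\le r$. For $1\le i\le r$, put
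\[s_i=t_i-\theta/2,\qquad w_i(t)=t\,w(a_i)+(1-t)\,w(b_i),\qquad c_i=w_i(s_i).\]
Fix $\theta$ so small that $c_1<\dots<c_r$ and no $c_i$ belongs to $w(Q)$. With $c_0=-\infty$ and $c_{r+1}=+\infty$, define the staircase
\[\Sigma=\bigcup_{i=0}^r\,(c_i,c_{i+1})\times\{t_i\}\ \cup\ \bigcup_{i=1}^r\,\{c_i\}\times[t_{i-1},t_i]\ \subset\R^2.\]
For $a\in Q$, let $t(a)$ be the unique number with $(w(a),t(a))\in\Sigma$.

The set $\Sigma$ is a closed chain in $\R^2$, and $w_i$ is strictly decreasing. So the segment $\{(w_i(t),t):t_0\le t\le t_r\}$ meets $\Sigma$ only at $(c_i,s_i)$. By compactness there is $\eta>0$ such that, for all $(\lambda,t)\in\Sigma$,
\begin{equation}\label{eq:eta}
\begin{aligned}
|\lambda-w_i(t)|<\eta&\ \Longrightarrow\ \lambda=c_i\text{ and }|t-s_i|<\theta/20,\\
|\lambda-w(a)|<\eta&\ \Longrightarrow\ \lambda\notin\{c_1,\dots,c_r\}\text{ and }t=t(a).
\end{aligned}
\end{equation}
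Let $W=\max w-\min w$, and fix an integer $N>\max(60/\theta,\,5W/\eta)$.

Let $P$ be the set of sequences $p=(p_0\le\dots\le p_{N-1})$ in $Q$, ordered coordinatewise. Identify $Q$ with the constant sequences. Every sequence is comparable with a constant one, so $P$ is connected. It inherits coordinatewise a near-unanimity operation of arity $k$, and it has a least (resp.\ greatest) element if $Q$ does. Put $X=\Delta(P)$, a convex body of dimension at least $N$. From now on we use the functional
\[\ell(x)=\sum_{p\in P}x(p)\,\frac1N\sum_{j=0}^{N-1}w(p_j),\]
which is positive on $K\setminus\{0\}$. Let $H_i$ be the hyperplane $\{\ell=c_i\}$ in the affine hull of $X$. Choose $x_0\in\Int X$, and choose $e\gg0$ so small that $\gamma(u):=x_0+ue$ lies in $\Int X$ for $0\le u\le1$.

\begin{lm}\label{lm:family}
There are a number $\kappa>0$, points $\bar a\in\Int X$ for $a\in Q$, nonempty convex sets $O_i\subset H_i\cap\Int X$ that are open in $H_i$, and a $C^\infty$ map $\Phi:X\times[t_0,t_r]\to\Int X$ with the following properties.
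\begin{enumerate}[label=\emph{\Alph*})]
\item\label{it:mono} $\Phi$ is increasing in $x$, and $\partial_t\Phi\ge\kappa e$.
\item\label{it:order} One has $\bar a\le\bar b$ if and only if $a\le b$. For $x\in O_i$ and $c\in Q$, one has $\bar c\le x$ if and only if $c\le a_i$, and $x\le\bar c$ if and only if $b_i\le c$. Whenever one of these inequalities holds between distinct points of $X$, it holds with $\ll$.
\item\label{it:jump} $\Phi(x,t_{i-1})\ll x\ll\Phi(x,t_i)$ for $x\in O_i$.
\item\label{it:sol} Each pair $(\bar a,t(a))$ solves
\begin{equation}\label{eq:sol}
\Phi(x,t)=x,\qquad(\ell(x),t)\in\Sigma,
\end{equation}
and every other solution lies in some $O_i\times(t_{i-1},t_i)$. Moreover, $\bar a$ lies on none of the $H_i$, and $\Phi(\cdot,t(a))$ is constant near $\bar a$.
\end{enumerate}
\end{lm}
\begin{proof}
We first construct a continuous family $\Phi^0$, and then smooth it.

\emph{Step 1: the family.} Take $\Gamma:X\to P$ from Lemma \ref{lm:Gamma}, and put $\varepsilon=1/(2k^2)$. For $p\in P$ and $0\le v<1$, write $p[v]=p_{\lfloor Nv\rfloor}$. Let $X'$ be an open convex neighborhood of $X$ such that $(1-\varepsilon)X'+\varepsilon\gamma([0,1])\subset X$. For $x\in X'$, $0<t<1$ and $0\le u\le1$, define
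\[q_{x,t}(u)=\Gamma\bigl((1-\varepsilon)x+\varepsilon\gamma(u)\bigr)\Bigl[\frac{u+t}2\Bigr]\in Q.\]
This is increasing in each of $x$, $t$ and $u$. Let $F(x,t)\in X$ be the law of the random sequence
\[\Bigl(q_{x,t}\Bigl(\frac{j+\xi}N\Bigr)\Bigr)_{0\le j<N}\in P,\]
where $\xi$ is uniform on $[0,1]$. Then $F$ is increasing in $x$ and in $t$.

We check that $F$ is continuous. Let $\alpha>0$ be small. If $(x',t')$ is close enough to $(x,t)$, then $|t'-t|\le\alpha$ and $-\varepsilon\alpha e\le(1-\varepsilon)(x'-x)\le\varepsilon\alpha e$. Hence
\[q_{x,t}(u-\alpha)\le q_{x',t'}(u)\le q_{x,t}(u+\alpha)\qquad(\alpha\le u\le1-\alpha).\]
The function $q_{x,t}$ has fewer than $|Q|$ jumps. So it agrees with $q_{x',t'}$ outside a set of measure at most $2|Q|\alpha$, and continuity follows.

Let $0<\kappa<\min(\varepsilon,1/N)$; it will be decreased further in Step 3. Put
\[\Phi^0(x,t)=(1-\kappa)F(x,t)+\kappa\gamma(t),\qquad\bar a=(1-\kappa)a+\kappa\gamma(t(a)).\]
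These points lie in $\Int X$. Suppose that $x=(1-\kappa)y+\kappa z$ with $y,z\in X$, and let $p\in P$. Since $(1-\varepsilon)(1-\kappa)>1-1/k^2$, Lemma \ref{lm:Gamma} gives
\begin{equation}\label{eq:robust}
y\ge p\ \Longrightarrow\ q_{x,t}(u)\ge p\Bigl[\frac{u+t}2\Bigr],\qquad
y\le p\ \Longrightarrow\ q_{x,t}(u)\le p\Bigl[\frac{u+t}2\Bigr].
\end{equation}
For the same reason, $F(x,t)=a$ for all $t$ and all $x$ near $\bar a$. We also have $|\ell(\bar a)-w(a)|\le\kappa W<\eta$. So $\bar a$ lies on no $H_i$, and $(\bar a,t(a))$ solves \eqref{eq:sol} for $\Phi^0$.

\emph{Step 2: the solutions.} For $a\le b$ in $Q$ and $0<s<1$, let $\langle a,b\rangle_s\in P$ have entry $a$ for $j<Ns$ and entry $b$ for $j\ge Ns$. This sequence decreases as $s$ increases.

Let $(x,t)$ solve \eqref{eq:sol} for $\Phi^0$. Put $y=F(x,t)$ and $q=q_{x,t}$, so that $x=(1-\kappa)y+\kappa\gamma(t)$. By the definition of $F$,
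\begin{equation}\label{eq:sandwich}
\bigl(q(j/N)\bigr)_{j}\le y\le\bigl(q((j+1)/N)\bigr)_{j}.
\end{equation}
Since $\frac12\le t\le\frac34$ and $N>8$, we deduce from \eqref{eq:robust} that
\[q\Bigl(\frac{u+t}2-\frac1N\Bigr)\le q(u)\le q\Bigl(\frac{u+t}2+\frac1N\Bigr)\qquad(0\le u\le1).\]
The iterates of $0$ under $u\mapsto(u+t)/2-1/N$ increase to $t-2/N$. By the left inequality and the monotonicity of $q$, we get $q=a:=q(0)$ on $[0,t-2/N)$. In the same way, $q=b:=q(1)$ on $(t+2/N,1]$. Now \eqref{eq:sandwich} gives
\[\langle a,b\rangle_{t+3/N}\le y\le\langle a,b\rangle_{t-3/N}.\]
Therefore
\[\bigl|\ell(x)-t\,w(a)-(1-t)\,w(b)\bigr|\le(4/N+\kappa)W<\eta.\]
If $a=b$, then $y=a$, and \eqref{eq:eta} gives $(x,t)=(\bar a,t(a))$. If $(a,b)=(a_i,b_i)$, then \eqref{eq:eta} gives $x\in H_i$ and $|t-s_i|<\theta/20$. As $3/N<\theta/20$, the point $x$ then belongs to
\[C_i=H_i\cap\bigl\{(1-\kappa)y+\kappa\gamma(t):\ y\in X,\ \underline p^i\le y\le\overline p^i,\ |t-s_i|\le\theta/10\bigr\},\]
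where $\underline p^i=\langle a_i,b_i\rangle_{s_i+\theta/10}$ and $\overline p^i=\langle a_i,b_i\rangle_{s_i-\theta/10}$.

\emph{Step 3: the sets $C_i$.} Each $C_i$ is a compact convex subset of $\Int X$. Since $\ell(\underline p^i)<c_i<\ell(\overline p^i)$, it is nonempty for small $\kappa$. Let $x=(1-\kappa)y+\kappa\gamma(t)\in C_i$, with $y$ and $t$ as in the definition of $C_i$. We claim that
\begin{equation}\label{eq:overshoot}
F(x,t_{i-1})\le\underline p^i,\qquad F(x,t_i)\ge\overline p^i.
\end{equation}
By \eqref{eq:robust}, all values of $q_{x,t_{i-1}}$ and $q_{x,t_i}$ lie between $a_i$ and $b_i$. Let $j/N\le u\le(j+1)/N$. If $j<N(s_i+\theta/10)$, then $u<s_i+3\theta/10$. Hence $(u+t_{i-1})/2<s_i-\theta/10$, and \eqref{eq:robust} with $p=\overline p^i$ gives $q_{x,t_{i-1}}(u)\le a_i$. If $j\ge N(s_i-\theta/10)$, then $(u+t_i)/2\ge s_i+\theta/5>s_i+\theta/10+1/N$. Hence \eqref{eq:robust} with $p=\underline p^i$ gives $q_{x,t_i}(u)\ge b_i$. This proves \eqref{eq:overshoot}. As $t_{i-1}<t<t_i$, it follows that
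\[\Phi^0(x,t_{i-1})\ll x\ll\Phi^0(x,t_i).\]

From $w(a_i)<c_i<w(b_i)$ we get $t(a_i)\le t_{i-1}$ and $t(b_i)\ge t_i$. Since $a_i\le y\le b_i$, we have $\bar a_i\ll x\ll\bar b_i$. In particular $\bar a\ll\bar b$ whenever $a<b$, and all the inequalities required in \ref{it:order} hold with $\ll$ on $C_i$. On the other hand, the first entry of $\overline p^i$ is $a_i$ and the last entry of $\underline p^i$ is $b_i$. So for $c\in Q$ and $\underline p^i\le y\le\overline p^i$, the relation $c\le y$ forces $c\le a_i$, and $y\le c$ forces $b_i\le c$. As $\kappa\to0$, we have $\bar c\to c$, and $x-y\to0$ uniformly. By compactness and closedness of the order, the ``only if'' statements in \ref{it:order} hold on $C_i$ for small $\kappa$. Fix such a $\kappa$.

The relations $\ll$ and $\not\le$ are open. Hence $C_i$ has an open convex neighborhood $O_i$ in $H_i$, with closure in $\Int X$, such that \ref{it:order} and \ref{it:jump} hold for $\Phi^0$ on this closure.

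\emph{Step 4: smoothing.} Let $\Phi$ be the convolution of $\Phi^0$, in the variables $(x,t)$, with an even smooth probability density of small support. It takes values in $\Int X$ and satisfies \ref{it:mono}. Near $(\bar a,t(a))$ the map $\Phi^0$ is affine and independent of $x$, so $\Phi=\Phi^0$ on a fixed neighborhood of that point. As the support shrinks, $\Phi\to\Phi^0$ uniformly on $X\times[t_0,t_r]$. So \ref{it:jump} persists, and all solutions of \eqref{eq:sol} lie arbitrarily close to those found in Step 2. A point $(\lambda,t)\in\Sigma$ with $t_{i-1}<t<t_i$ has $\lambda=c_i$. This gives \ref{it:sol}.
\end{proof}

\section{Realization of prescribed fixed points}\label{sec:real}
We use Hopf's extension theorem in the following form.

\begin{ft}[Hopf; see {\cite[Ch.~5, \S1]{Hir76}}]\label{ft:Hopf}
Let $O\subset\R^n$ be nonempty, open and convex, with $n\ge2$. Let $v:O\to\R^n$ be a smooth map with compact zero set, of degree $d$ at $0$. Let $d_+,d_-\ge0$ be integers with $d_+-d_-=d$. Then some smooth map $v':O\to\R^n$ agrees with $v$ outside a compact set and has exactly $d_++d_-$ zeros, of which $d_+$ have positive Jacobian and $d_-$ have negative Jacobian.
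\end{ft}

To obtain this form, enclose the zeros of $v$ in a smooth ball in $O$, and prescribe $v'$ to be affine on $d_++d_-$ disjoint small balls inside it. The remaining region is connected, and the boundary data have total degree zero. By Hopf's theorem they extend without zeros.

\begin{thm}\label{thm:real}
Let $Q$ be a finite connected poset with a near-unanimity operation. Let $n_\pm(a,b)\ge0$ be integers satisfying \eqref{eq:mobius}. Then there are a finite connected poset $P$ and a regular $C^\infty$ map $f$ on $\Delta(P)$ such that $\Stab(f)\cong Q$ and the numbers defined in Proposition \ref{pp:index} are the given $n_\pm(a,b)$. If $Q$ has a least (resp.\ greatest) element, then so does $P$.
\end{thm}
\begin{proof}
If $|Q|=1$, take a two-element chain $P$ and a strictly increasing affine contraction of $\Delta(P)$ into its interior. Otherwise we use the objects of Section \ref{sec:family}.

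\emph{Step 1: a correction on each hyperplane.} Fix $i$. By \ref{it:mono} and \ref{it:jump} of Lemma \ref{lm:family}, for every $x\in O_i$ there is a unique $\tau(x)\in(t_{i-1},t_i)$ with $\Phi(x,\tau(x))\in H_i$. By the implicit function theorem, $\tau$ is smooth. Put
\[v(x)=x-\Phi(x,\tau(x)).\]
This is a vector field on $O_i$, tangent to $H_i$. By \ref{it:sol}, its zeros are exactly the points $x\in X\cap H_i$ such that $\Phi(x,t)=x$ for some $t\in[t_{i-1},t_i]$. So they form a compact set. Let $d_i$ be the degree of $v$. Choose any integers $m_i^\pm\ge0$ with
\begin{equation}\label{eq:choice}
m_i^--m_i^+=d_i.
\end{equation}
As $\dim H_i\ge2$, Fact \ref{ft:Hopf} gives a field $v'$ whose zeros consist of $m_i^-$ points with positive Jacobian and $m_i^+$ points with negative Jacobian.

For $x\in O_i$, the open convex set
\[V(x)=\{y\in\Int X:\Phi(x,t_{i-1})\ll y\ll\Phi(x,t_i)\}\]
contains both $x$ and $x-v(x)$. Choose a smooth function $\lambda:O_i\to(0,1]$ that equals $1$ outside a compact set and is very small on the closure of $\{v'\ne v\}$. Then
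\[G(x):=x-\lambda(x)v'(x)\in V(x)\cap H_i\qquad(x\in O_i).\]
Indeed, $G(x)$ is close to $x$ on that compact closure, and elsewhere it lies on the segment from $x$ to $x-v(x)$.

Choose a smooth function $\chi:O_i\to[0,1]$ with compact support, equal to $1$ near the zeros of $v'$ and wherever $\lambda v'\ne v$. For $x\in\supp\chi$ and a small fixed $\beta>0$, let $\Lambda(x,\cdot)$ be the piecewise affine path through
\[\Phi(x,t_{i-1}),\quad G(x)-\beta e,\quad G(x)+\beta e,\quad\Phi(x,t_i)\]
at the times $t_{i-1}$, $\tau(x)-\beta$, $\tau(x)+\beta$, $t_i$. By compactness, for small $\beta$ these paths lie in $\Int X$, and their velocities are at least $\kappa'e$ for some $\kappa'\in(0,\kappa]$. Put
\[J_i(x,t)=\chi(x)\bigl(\Lambda(x,t)-\Phi(x,t)\bigr),\]
extended by zero to $H_i\times[t_{i-1},t_i]$. This map is Lipschitz and vanishes for $t=t_{i-1}$ and $t=t_i$.

On $(X\cap H_i)\times[t_{i-1},t_i]$, the map $\Psi=\Phi+J_i$ takes values in $\Int X$ and satisfies $\partial_t\Psi\ge\kappa'e$ away from the corners of the paths. For $x\in O_i$ we have $\Psi(x,\tau(x))=G(x)\in H_i$, and $\Psi(x,t)\notin H_i$ for every other $t$. For $x\notin O_i$ we have $\Psi(x,t)=\Phi(x,t)\ne x$. So the solutions of $\Psi(x,t)=x$ are exactly the pairs $(x,\tau(x))$ with $v'(x)=0$. Near each of them,
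\begin{equation}\label{eq:local}
x-\Psi(x,t)=\lambda(x)v'(x)-(t-\tau(x))e.
\end{equation}

\emph{Step 2: an increasing map.} For small $\delta>0$, the slabs
\[S_i=\{x\in X:c_i\le\ell(x)\le c_i+\delta\theta\}\]
are disjoint and contain no point $\bar a$. Let $T:X\to[t_0,t_r]$ be the continuous function that equals $t_{i-1}+(\ell(x)-c_i)/\delta$ on $S_i$ and is locally constant outside the slabs. Let $\pi_i$ be the projection onto $H_i$ along $e$. Set $\Theta_i(x,t)=\Phi(x,t)+J_i(\pi_ix,t)$, and define
\[f_\delta(x)=\begin{cases}
\Theta_i(x,T(x)),&x\in S_i,\\
\Phi(x,T(x)),&x\notin S_1\cup\dots\cup S_r.
\end{cases}\]
This map is continuous. If $x\in S_i$ and $\pi_ix\in\supp\chi$, then
\[\Theta_i(x,t)-\Psi(\pi_ix,t)=\Phi(x,t)-\Phi(\pi_ix,t)\]
is $O(\delta)$, and so is its derivative in $t$. For the other points of $S_i$ we have $\Theta_i=\Phi$. Hence, for small $\delta$, the map $f_\delta$ takes values in $\Int X$, and $\partial_t\Theta_i\ge\frac{\kappa'}2e$ for $x\in S_i$.

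The map $\Theta_i$ is Lipschitz and does not depend on $\delta$. By \eqref{eq:cone}, there is a constant $C'$ independent of $\delta$ such that, for $x\le x'$ in $S_i$,
\begin{equation}\label{eq:steep}
f_\delta(x')-f_\delta(x)\ge\Bigl(\frac{\kappa'}{2\delta}-C'\Bigr)\ell(x'-x)\,e.
\end{equation}
So $f_\delta$ is increasing on each slab for small $\delta$. On each of the remaining layers of $X$ it is increasing by \ref{it:mono}. Cutting a segment at the boundaries of the slabs shows that $f_\delta$ is increasing on $X$.

\emph{Step 3: its fixed points.} Outside the slabs we have $(\ell(x),T(x))\in\Sigma$ and $T(x)\in\{t_0,\dots,t_r\}$. By \ref{it:sol}, the fixed points there are exactly the points $\bar a$, and $f_\delta$ is constant near each of them.

On $S_i$ use the coordinates $h=\pi_ix$ and $t=T(x)$, so that
\[x=h+\delta(t-t_{i-1})e/\ell(e).\]
The fixed points are the zeros of $R_\delta(h,t)=x-\Phi(x,t)-J_i(h,t)$. By compactness, as $\delta\to0$ they accumulate only at zeros of $R_0(h,t)=h-\Psi(h,t)$. Near these zeros, $R_\delta$ is smooth and converges to $R_0$ in the $C^1$ topology.

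Split the ambient vector space as $\ker\ell\oplus\R e$. By \eqref{eq:local}, the derivative of $R_0$ at a zero is block triangular, with diagonal blocks $\lambda(h)Dv'(h)$ and $-1$. So for small $\delta$, each zero $h$ of $v'$ yields exactly one fixed point $z$ of $f_\delta$, and there is no other in $S_i$. The point $z$ lies in the interior of $S_i$ and tends to $h$ as $\delta\to0$. The change of coordinates $(h,t)\mapsto x$ preserves orientation, so
\[\sign\det(I-Df_\delta(z))=-\sign\det Dv'(h).\]
Thus $S_i$ contains exactly $m_i^\pm$ fixed points of index $\pm1$. Fix $\delta$ so small that these points satisfy the relations stated for $O_i$ in \ref{it:order}, and that \eqref{eq:steep} gives $Df_\delta(z)e\ge3e$.

\emph{Step 4: smoothing.} Let $\omega$ be a smooth probability density with compact support in $\Int X$. For small $\alpha>0$, put
\[f(x)=\int f_\delta\bigl((1-\alpha)x+\alpha y\bigr)\,\omega(y)\,dy+\alpha\ell(x)e.\]
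This is a $C^\infty$ map $X\to\Int X$, and $Df(x)u\ge\alpha\ell(u)e\gg0$ for $u\in K\setminus\{0\}$. As $\alpha\to0$, it converges to $f_\delta$ uniformly, and in the $C^1$ topology near $\Fix(f_\delta)$. So for small $\alpha$ the map $f$ is regular, and its fixed points correspond to those of $f_\delta$, with the same indices.

The fixed point near $\bar a$ has small derivative, so it is stable. At the other fixed points $Df(z)e\ge2e$. The spectral radius is then at least $2$, so they are unstable by the proof of Proposition \ref{pp:index}. The relations in \ref{it:order} are open and hence persist. They show that $\Stab(f)\cong Q$, and that the fixed points coming from $S_i$ have $(z^-,z^+)=(a_i,b_i)$.

We have now realized every choice of numbers satisfying \eqref{eq:choice}. At least one such choice exists, and Proposition \ref{pp:index}, applied to the resulting map, shows that $d_i=-\mu_Q(a_i,b_i)$. The degrees $d_i$ do not depend on the choice. Therefore $m_i^\pm=n_\pm(a_i,b_i)$ satisfies \eqref{eq:choice}.
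\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:stable}]
Condition \ref{it:lott} implies \ref{it:cont} trivially, and \ref{it:cont} implies \ref{it:NU} by Corollary \ref{cor:retract}. Theorem \ref{thm:real}, with $n_\pm=\max(\pm\mu_Q,0)$, shows that \ref{it:NU} implies \ref{it:lott} and gives the last assertion.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:all}]
The second condition says exactly that $m=n_++n_-$ for nonnegative integers $n_\pm$ satisfying \eqref{eq:mobius}. So the conditions are necessary by Corollary \ref{cor:retract} and Proposition \ref{pp:index}. They are sufficient by Theorem \ref{thm:real} and Proposition \ref{pp:index}.
\end{proof}

\begin{eg}
In $T_2$, the M\"obius function is $-1$ on the eight covering pairs and on $(\0,\1)$, and it is $+1$ on the other four pairs $x<y$. So a regular map with $\Stab(f)\cong T_2$ has at least $13$ unstable fixed points, and some such map has exactly $13$.
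\end{eg}

\section{Application to games with cone-ordered strategies}\label{sec:game}
We consider games in which a strategy may be, for instance, a lottery over multidimensional outcomes or a covariance matrix.

\begin{df}
A \emph{game with strong complementarities} has finitely many players, at least two. Player $i$ has a convex body $X_i$ of strategies and a continuous payoff function on $\prod_jX_j$ that is strictly quasi-concave in $x_i$. We require that the best reply map $R_i:\prod_{j\ne i}X_j\to X_i$ take values in $\Int X_i$ and be strongly increasing for the product order.
\end{df}

\begin{thm}\label{thm:game}
If a game with strong complementarities has finitely many Nash equilibria, then they form a connected poset with a near-unanimity operation. Conversely, every poset $Q[m]$ as in Theorem \ref{thm:all} is the poset of Nash equilibria of a two-player game with strong complementarities. The game can be chosen so that both strategy sets are $\Delta(P)$ for a finite poset $P$, and each payoff is smooth and strictly concave in the player's own strategy.
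\end{thm}
\begin{proof}
The joint best reply $R=(R_i)_i$ is continuous and increasing, and it has interior values. Its fixed points are the Nash equilibria. Let $x<y$ be equilibria, say with $x_j<y_j$. Then $x_i=R_i(x_{-i})\ll R_i(y_{-i})=y_i$ for every $i\ne j$. Consequently $x_j\ll y_j$ as well, so $x\ll y$. Theorem \ref{thm:NU} gives the first assertion.

For the converse, take a regular $C^\infty$ map $f$ on $\Delta(P)$ with $\Fix(f)\cong Q[m]$. Fix an interior point $x_0$. For small $\alpha>0$, the affine map $g(x)=(1-\alpha)x+\alpha x_0+\alpha^2\ell(x)e$ is strongly increasing and has interior values. By Remark \ref{rk:generic}, $\Fix(f\circ g)\cong\Fix(f)$. With the Euclidean norm, define the payoffs
\[u_1(x_1,x_2)=-\|x_1-f(x_2)\|^2,\qquad u_2(x_1,x_2)=-\|x_2-g(x_1)\|^2.\]
The best replies are $f$ and $g$. The map $x\mapsto(x,g(x))$ is an order isomorphism from $\Fix(f\circ g)$ onto the set of Nash equilibria.
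\end{proof}

In particular, no game with strong complementarities has $T_3$ as its poset of Nash equilibria, whatever the cones and their dimensions. Neither the conclusion of Fact \ref{ft:Markowsky} nor that of its extensions in \cite{Yu24,CKK26} excludes this poset.

\end{document}
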